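# HERON: HOW MANY CONDITIONS TO ASSAY PER SEQUENCE

Claude

*Autonomous unpublished manuscript*

**The rare-hit aperture of a Gaussian panel, and a screening policy within logarithmic factors of optimal**

## ABSTRACT

A campaign that seeks specialists for several conditions pays for each sequence–condition assay. We study the least expected number of assays needed to measure, in expectation, all but a fraction $\delta$ of the *hits*, the cells that exceed prescribed thresholds, under a known Gaussian prior.

We give a polynomial-time policy, HERON, that competes with the optimal adaptive policy for every such prior. On $n$ cells with mean hit probability $\bar q$, and for $\delta\le1/3$, it has miss rate at most $3\delta$ at $O(\log n\,\log\frac1\delta\,\log\frac1{\delta\bar q})$ times the optimal cost. This holds even if the competitor may pool cells into arbitrary linear measurements.

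For independent sequences on a common well-conditioned panel of $M$ conditions, HERON attains miss rate $1/M$ at $O(\log M)$ times the optimal cost for miss rate $M^{-3}$. That order cannot be improved unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

For independent sequences on any fixed panel, we also determine the optimal number of assays per sequence in the limit of rare hits. As the miss rate then tends to zero, it becomes the domination number of the graph of nonzero correlations. No function of the panel's spectrum determines this number.

## 1 INTRODUCTION

Engineering a family of specialists means searching a matrix whose rows are sequences and whose columns are conditions. Complete profiles waste assays on sequences that are good nowhere. Narrow screens overlook sequences that are good only in an untested condition.

EGRET (Anonymous, 2027) makes this trade-off explicit. It credits a repertoire only for cells that were measured. It screens each candidate in a number of conditions, the *aperture*, obtained by rounding the participation ratio $(\operatorname{tr}\Sigma)^2/\|\Sigma\|_F^2$ of the condition correlation matrix. Promising candidates are then profiled fully. Its authors caution that bulk correlation may not describe the upper tail, and their regret bound covers completed profiles only. This leaves open how many assays are needed and how to place them.

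The optimal policy solves a control problem with a continuous, high-dimensional state. An assay can be valuable because its cell may be a hit, because it rules out other cells, or because it shows where to look next. We prove that for Gaussian priors a one-step rule nevertheless comes within logarithmic factors of the optimum.

**Contributions.**

① **A competitive policy for every Gaussian prior.** Theorem 1 compares HERON with the best adaptive policy for the same prior, allowing a controlled increase in miss rate. The prior may correlate sequences as well as conditions.

② **The optimal aperture.** For independent sequences, Theorem 2 bounds the optimal aperture above and below by covering numbers and finds its rare-hit limit. The participation ratio can be wrong by a factor of order $M$ in either direction.

③ **Limits on simpler or faster methods.** Theorem 3 shows that the ratio $O(\log M)$ for nearly complete recall on well-conditioned panels has the best order possible, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Proposition 4 gives panels on which every two-stage screen loses a factor $M^{1/2-o(1)}$.

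## 2 RELATED WORK

**Active search and Gaussian optimization.** Garnett et al. (2012) formulated Bayesian active search. For unrestricted priors and a target number of discoveries, Jiang et al. (2019) proved a polynomial lower bound on the approximation ratio of efficient policies. Gaussian level-set estimation (Gotovos et al., 2013) and Thompson sampling (Takeno & Iwazaki, 2026) have guarantees in terms of the kernel's information gain. Those guarantees do not compare a policy with the best one for the given prior. We know of no published polylogarithmic approximation for hit recall under arbitrary Gaussian priors.

**Sequential testing and adaptive covering.** Active hypothesis testing typically assumes that observations are independent given one of finitely many hypotheses (Chernoff, 1959; Gan et al., 2021). Greedy Bayesian active learning has ratios depending on the smallest scenario probability (Golovin et al., 2010), which gives no bound for a continuous prior. Multistage selection by regression goes back to Cochran (1951), and the upper bound in Theorem 2 is a rule of that kind.

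**Borrowed techniques.** Tagging one exceedance is a standard change of measure for Gaussian fields (Adler et al., 2012). Fractional powers of likelihoods are the classical Chernoff–Gallager device. We bound joint explained variance through the least eigenvalue as in Das & Kempe (2011). We compare survival probabilities in the spirit of min-sum set cover (Feige et al., 2004). Our contribution is to combine these into an assay rule and a stopping rule whose cost can be charged to an arbitrary adaptive competitor.

## 3 PROBLEM FORMULATION

**Cells and hits.** There are $n\ge2$ cells with standardized scores $X\sim\mathcal N(0,\Sigma)$. The correlation matrix $\Sigma$ is known, may be singular, and has least eigenvalue $\lambda$. Cell $i$ is a *hit* if $X_i\ge t_i$. Means, variances and known increasing transformations of the scores are absorbed into the thresholds $t_i\in\mathbb R$. Writing $\bar\Phi$ for the standard normal upper tail, put
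$$Q=\sum_i\bar\Phi(t_i),\qquad \bar q=Q/n .$$

**Policies.** An assay reveals one score exactly. A policy adaptively, and possibly randomly, assays a set $S$ of cells and stops. Its performance is
$$\mathrm{cost}=\mathbb E|S|,\qquad \mathrm{miss}=\frac1Q\,\mathbb E\,\#\{i\notin S:X_i\ge t_i\}.$$
Let $\mathrm{OPT}(\delta)$ be the infimum of the cost over policies with $\mathrm{miss}\le\delta$, with no limit on computation.

A *pooled* policy may also measure any linear combination of scores at unit cost. It must still assay a hit directly to receive credit. Its optimum satisfies $\mathrm{OPT}_{\rm pool}(\delta)\le\mathrm{OPT}(\delta)$.

**The aperture.** Suppose that $N$ sequences have independent profiles on $M$ conditions, with common correlation matrix $\Sigma$ and common threshold $t$. Write $\kappa(\delta)$ for $\mathrm{OPT}(\delta)$ on a single profile. The optimum for the whole library is exactly $N\kappa(\delta)$. One inequality follows by treating the rows separately. For the other, place a given row at a uniformly random position, simulate the other rows, and run a library policy. We call $\kappa$ the *optimal aperture*.

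**Connection to repertoires.** With probability at least $1-Q\cdot\mathrm{miss}$, every hit is assayed. On that event, EGRET's measured certificate is exact for every mutation tree whose best leaf in each condition is a hit.

EGRET's hierarchical epistatic model, with fixed hyperparameters and a proper prior, is an instance of our model. If its independent residual supplies a fraction at least $\lambda_0$ of each cell's variance, then $\lambda\ge\lambda_0$.

## 4 METHODOLOGY

HERON takes parameters $\theta\in(0,\frac12]$ and $\delta>0$ satisfying
$$\delta':=n^{2\theta}\delta\le\tfrac12 .$$
It orders the assays by one rule and stops by another.

### 4.1 Posterior-Weighted Assay Order

Let $\mathcal F_s$ be the record after $s$ assays, and let $p_i=\mathbb P(X_i\ge t_i\mid\mathcal F_s)$. An unassayed cell is permanently *retired* once $p_i<\delta\bar q/10$. A cell that is neither assayed nor retired is *active*. Retired cells may still be assayed for their information. The order ends when no cell is active.

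**Forced steps.** If some active cell has $p_i>1/2$, assay it.

**Greedy steps.** Otherwise, write $p_i=\bar\Phi(z_i)$ for each active cell, so that $z_i\ge0$. Put
$$a_i=1+z_i,\qquad w_i=\frac{p_i^{1-\theta}}{\sum_{k\text{ active}}p_k^{1-\theta}}.$$
Let $\rho_{ij}$ be the conditional correlation of $X_i$ and $X_j$, taken to be zero if $X_j$ is already determined. Assay a cell attaining
$$r_s=\max_{j\text{ unassayed}}\ \sum_{i\text{ active}}w_i\,g_{ij},\qquad g_{ij}=\min\{1,a_i^2\rho_{ij}^2\}.\tag{1}$$
Ties are broken by index. Since $g_{ii}=1$, we have $0<r_s\le1$.

The factor $a_i^2$ accounts for the tail. If cell $i$ is a hit, the standardized mean of cell $j$ moves by an amount of order $a_i|\rho_{ij}|$. A weak correlation is therefore informative about a sufficiently rare hit.

### 4.2 Likelihood-Priced Stopping

The normalized expected number of active hits is
$$L_s=\frac1Q\sum_{i\text{ active}}p_i .$$
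HERON prices the next assay at $1/L_s$. It performs assay $s+1$ exactly when
$$L_s>0\quad\text{and}\quad\sum_{k=0}^{s}\frac1{L_k}\le D.\tag{2}$$
Promising records thus receive many assays, while unpromising ones soon exhaust the allowance $D$.

### 4.3 Calibration

Define the *tagged law* $\mathbb P^*$ as follows. Draw a cell $I$ with probability $\bar\Phi(t_I)/Q$, then draw $X$ conditioned on $X_I\ge t_I$. Run the order of Section 4.1 without stopping. Let $T$ be the first time at which $I$ is not active, and set
$$J=\sum_{s<T}1/L_s .$$

Before making any real assay, HERON simulates $m=O(\delta^{-1}\ln(n/\delta))$ copies of $J$. It takes $D$ to be the $\lceil1.6\delta'm\rceil$-th largest. By Chernoff bounds, except with probability $\delta/(10n)$,
$$\mathbb P^*(J\ge D)\ge1.5\delta',\qquad \mathbb P^*(J>D)\le1.7\delta'.\tag{3}$$

The whole policy uses $\mathrm{poly}(n,1/\delta)$ operations. We count real arithmetic, evaluations of elementary and Gaussian distribution functions, and draws of truncated Gaussians.

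## 5 GUARANTEES

All proofs are in Appendix A.

### 5.1 Comparison with the Optimal Policy

**Theorem 1 (Competitive screening).** *There is an absolute constant $C$ such that, for every $\Sigma$, all thresholds, and all $\theta,\delta$ as in Section 4, HERON satisfies $\mathrm{miss}\le2n^{2\theta}\delta$ and*
$$\mathrm{cost}\le C\Big(\ln n+\frac1\theta\ln\frac1\delta\Big)\,\min\Big\{\frac{\mathrm{OPT}(\delta)}{\lambda},\ \ \ln\frac1{\delta\bar q}\cdot\mathrm{OPT}_{\rm pool}(\delta)\Big\}.$$

Two parameter choices are useful.

| Parameters | Miss rate | Factor in front of the minimum |
|---|---|---|
| $\theta=1/(4\log_2n)$, $\delta\le1/3$ | at most $3\delta$ | $O(\ln n\,\ln\frac1\delta)$ |
| $\theta=1/2$, $\delta=n^{-3}$ | at most $1/n$ | $O(\ln n)$ |

For independent sequences, run HERON on each row. Then $n=M$, and the ratio does not depend on the library size. When $\lambda$ is bounded below, it does not depend on the rarity of hits either.

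### 5.2 The Optimal Aperture

For a set $S$ of conditions, let $v_c(S)=\operatorname{Var}(\mathbb E[X_c\mid X_S])$ be the variance it explains in condition $c$. Minimizing over distributions of $S$, define
$$h(\eta,\delta)=\min\big\{\mathbb E|S|:\ \mathbb E\,\#\{c:v_c(S)\le\eta\}\le\delta M\big\},$$
with $\min\emptyset=\infty$.

Join two conditions when their correlation is nonzero. Let $\gamma(\Sigma)$ be the domination number of this graph: the least size of a set that contains, or is adjacent to, every condition.

**Theorem 2 (Aperture law).** *For every panel, common threshold $t>0$, $\delta\in[0,1]$ and $\varepsilon\in(0,1]$,*
$$\kappa(\delta)\ge h\Big(\frac{\varepsilon^2}{9(1+t)^2},\,\delta+\varepsilon\Big),\qquad \kappa(\delta+\varepsilon)\le h\Big(\frac{8\ln(M/\varepsilon)}{t^2},\,\delta\Big)+\varepsilon.\tag{4}$$
*Consequently, for fixed $\Sigma$ and $\delta>0$,*
$$\lim_{t\to\infty}\kappa(\delta)=h(0,\delta),\qquad\text{and}\qquad\lim_{\delta\to0}\ \lim_{t\to\infty}\kappa(\delta)=\gamma(\Sigma).$$

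If one condition has nonzero correlation with all the others, the limiting aperture is one. Gaussian extremes with $|\rho|<1$ are asymptotically independent, but a screen does not need the same sequence to be extreme twice. It only needs a hit in one condition to be atypical in the screened condition.

**The spectrum does not determine the aperture.** Let $M-1$ be a prime congruent to $1$ modulo $4$. Let $P$ be the adjacency matrix of a perfect matching. Let $K$ be Paley's symmetric conference matrix, which has zero diagonal, other entries $\pm1$, and $K^2=(M-1)I$. The panels
$$I+\tfrac12P\qquad\text{and}\qquad I+\frac{K}{2\sqrt{M-1}}$$
both have eigenvalues $1/2$ and $3/2$, each with multiplicity $M/2$. Both have participation ratio $4M/5$. Their limiting apertures are $M/2$ and $1$.

**The participation ratio can also be too small.** Take $k=\lfloor M/6\rfloor$ independent conditions and $M-k$ copies of one further independent condition. The participation ratio is at most $36/25$, which rounds to one. Yet $\kappa(\delta)\ge k-\delta M$ for every $t>0$, by letting $\varepsilon\to0$ in (4).

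### 5.3 Lower Bounds

**Theorem 3 (Hardness).** *There is $c>0$ with the following property. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time policy achieves*
$$\mathrm{miss}\le1/M\qquad\text{and}\qquad\mathrm{cost}\le c\ln M\cdot\kappa(M^{-3})$$
*on all sufficiently large panels with $\lambda\ge1/2$ and threshold $t=M^2$.*

On these panels, Theorem 1 gives the same guarantee with a larger constant in place of $c$.

Call a single-row policy *two-stage* if it first assays a set chosen independently of the profile and then assays one follow-up batch. This is the screen-then-promote design, with any aperture and any promotion rule.

**Proposition 4 (Two stages can be far from optimal).** *There is a sequence of panels and thresholds with $M\to\infty$ for which $\kappa(1/4)\le3$, while every two-stage policy with $\mathrm{miss}\le3/4$ has cost at least $M^{1/2-o(1)}$.*

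## REFERENCES

Adler, R., Blanchet, J., and Liu, J. Efficient Monte Carlo for high excursions of Gaussian random fields. *Annals of Applied Probability*, 2012.

Anonymous. EGRET: Exploring generalist and specialist repertoires via posterior lineage sampling over epistatic trees. Submission to ICLR 2027.

Chernoff, H. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

Cochran, W. G. Improvement by means of selection. *Second Berkeley Symposium*, 1951.

Das, A. and Kempe, D. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

Feige, U., Lovász, L., and Tetali, P. Approximating min sum set cover. *Algorithmica*, 2004.

Gan, K., Jia, S., and Li, A. Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*, 2021.

Garnett, R., Krishnamurthy, Y., Xiong, X., Schneider, J., and Mann, R. Bayesian optimal active search and surveying. *ICML*, 2012.

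Golovin, D., Krause, A., and Ray, D. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.

Gotovos, A., Casati, N., Hitz, G., and Krause, A. Active learning for level set estimation. *IJCAI*, 2013.

Jiang, S., Garnett, R., and Moseley, B. Cost effective active search. *NeurIPS*, 2019.

Raz, R. and Safra, S. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.

Takeno, S. and Iwazaki, S. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

## A THEORETICAL FOUNDATION

The proof of Theorem 1 rests on two facts. First, the scores $r_s$ need only add up to a logarithmic amount before nearly all hit mass is resolved. Second, when $r_s$ is small, a competitor that still finds the remaining hits must often run for a time proportional to $1/r_s$. Lemma A.1 gives the first fact, and Lemmas A.2 and A.3 give the second.

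### A.1 Analytical Derivations

**Lemma A.1 (Progress from one assay).** *Let $\xi,Y$ be jointly Gaussian standard variables with correlation $\rho$. Let $z\ge0$, $a=1+z$, and $\ell=\mathbb P(Y\ge z\mid\xi)/\bar\Phi(z)$. For $0<\theta\le\frac12$,*
$$\mathbb E\,\ell^{1-\theta}\le1-\frac{\theta}{38}\min\{1,a^2\rho^2\}.$$

*Proof.* Put $b=\mathbb E[Y\mid Y\ge z]$. Then $b\ge\max\{z,\sqrt{2/\pi}\}\ge a/3$. Also $\operatorname{Var}(Y\mid Y\ge z)=1-b(b-z)\le1$. Hence
$$\mathbb E[\xi\ell]=\rho b,\qquad \mathbb E[\xi^2\ell]\le1+\rho^2b^2.$$
By Cauchy–Schwarz,
$$\rho^2b^2=\big(\mathbb E[\xi(\ell-1)]\big)^2\le\mathbb E(\sqrt\ell-1)^2\cdot\mathbb E[\xi^2(\sqrt\ell+1)^2]\le\mathbb E(\sqrt\ell-1)^2\,(4+2\rho^2b^2).$$
It follows that
$$2(1-\mathbb E\sqrt\ell)=\mathbb E(\sqrt\ell-1)^2\ge\frac{a^2\rho^2}{36+2a^2\rho^2}\ge\frac{\min\{1,a^2\rho^2\}}{38}.$$
Finally, $\ell^{1-\theta}\le(1-2\theta)\ell+2\theta\sqrt\ell$ by the weighted AM–GM inequality. Take expectations. ∎

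**Lemma A.2 (Weak measurements cannot detect a hit).** *Let $Z$ be a standard Gaussian vector and $u$ a unit vector. Let $z\ge0$, $a=1+z$ and $0<\eta\le\frac14$. A randomized adaptive procedure makes a bounded number of linear measurements of $Z$, whose directions span $W$. Let $E$ be an event, determined by its transcript and random bits, on which $a^2\|P_Wu\|^2\le\eta$. Then*
$$\mathbb P(E\mid\langle u,Z\rangle\ge z)\ge\mathbb P(E)-3\sqrt\eta .$$

*Proof.* Make the procedure abort just before any measurement that would raise $a^2\|P_Wu\|^2$ above $\eta$. It never aborts on $E$, so $E$ is still determined by the transcript.

Orthonormalize the measurement directions in order, obtaining $e_1,e_2,\dots$. Given the past, each $\langle e_k,Z\rangle$ is standard normal. Put
$$\mu=\sum_k\langle u,e_k\rangle\langle e_k,Z\rangle,\qquad v=\sum_k\langle u,e_k\rangle^2\le\eta/a^2 .$$
The terms of $\mu$ are martingale differences, so $\mathbb E\mu^2=\mathbb Ev\le\eta/a^2$.

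Given the transcript, $\langle u,Z\rangle\sim\mathcal N(\mu,1-v)$. Conditioning on a hit therefore reweights the transcript by
$$\ell=\bar\Phi(z')/\bar\Phi(z),\qquad z'=(z-\mu)/\sqrt{1-v}.$$

Let $d=(z'-z)_+$. Since $(1-v)^{-1/2}\le1+v$ for $v\le1/4$, we have $d\le zv+\frac54|\mu|$. Thus $(\mathbb Ed^2)^{1/2}\le\frac74\sqrt\eta/a$.

The Gaussian hazard rate at $x\ge0$ is at most $1+x$, so
$$(1-\ell)_+\le(-\ln\ell)_+\le ad+d^2/2.$$
The right side has expectation at most $\frac74\sqrt\eta+\frac{49}{32}\eta\le3\sqrt\eta$. The claim follows from $\mathbb E[\ell\mathbf 1_E]\ge\mathbb P(E)-\mathbb E(1-\ell)_+$. ∎

**Residual geometry.** Fix a greedy step $s$, and write $r=r_s$. Given $\mathcal F_s$,
$$X_j=\mathbb E[X_j\mid\mathcal F_s]+\sigma_j\langle u_j,Z\rangle,$$
where $Z$ is standard Gaussian. Each $u_j$ is a unit vector, or zero if $\sigma_j=0$. Then $\rho_{ij}=\langle u_i,u_j\rangle$, and an active cell $i$ is a hit exactly when $\langle u_i,Z\rangle\ge z_i$. Because active cells have not been retired,
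$$a_i\le A:=1+\sqrt{2\ln(10/(\delta\bar q))}.$$

**Lemma A.3 (A small score bounds joint information).** *Let $0<\eta\le\frac14$, and consider either of two cases:*

1. *$W$ is spanned by at most $B$ of the vectors $u_j$, and $\Gamma=1/\lambda<\infty$.*
2. *$W$ is any subspace of dimension at most $B$, and $\Gamma=A^2$.*

*If $B\Gamma r\le\eta^4$, then the active cells with $a_i^2\|P_Wu_i\|^2>\eta$ have total $w$-weight at most $3\eta$.*

*Proof. Case 1.* The conditional covariance of the unassayed cells is the inverse of a principal submatrix of $\Sigma^{-1}$, so it dominates $\lambda I$. Its diagonal entries are at most one. Hence the Gram matrix of the nonzero $u_j$ also dominates $\lambda I$.

If $S$ indexes the spanning vectors, it follows that
$$\|P_Wu_i\|^2\le\lambda^{-1}\sum_{j\in S}\rho_{ij}^2.$$
A cell with $a_i^2\|P_Wu_i\|^2>\eta$ therefore has $\sum_{j\in S}g_{ij}>\lambda\eta$. By (1) and Markov's inequality, such cells have weight at most $Br/(\lambda\eta)\le\eta^3$.

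*Case 2.* Call a pair $(i,j)$ of active cells *large* if $\max\{a_i,a_j\}|\rho_{ij}|>1$. Equation (1) gives $\sum_{i,j}w_iw_jg_{ij}\le r$, so large pairs have product weight at most $2r$. Let $U$ consist of the cells whose large partners have weight at most $2r/\eta$. The complement of $U$ has weight at most $\eta$.

On $U$, form the matrix
$$K_{ij}=\sqrt{w_iw_j}\,a_ia_j\rho_{ij}.$$
Split it as $K'+K''$, where $K'$ keeps the large pairs. The Schur test with test vector $(\sqrt{w_i})$ gives $\|K'\|_{\rm op}\le2A^2r/\eta$. On the other pairs $a_i^2\rho_{ij}^2=g_{ij}$, so $\|K''\|_F^2\le A^2r$.

The matrices $K$ and $\sum_{i\in U}w_ia_i^2u_iu_i^\top$ have the same nonzero eigenvalues. By Ky Fan's maximum principle,
$$\sum_{i\in U}w_ia_i^2\|P_Wu_i\|^2\le B\|K'\|_{\rm op}+\sqrt B\,\|K''\|_F\le2\eta^3+\eta^2 .$$
Markov's inequality now bounds the required weight by $\eta+2\eta^2+\eta\le3\eta$. ∎

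### A.2 Proof of Theorem 1

Fix a competitor with $\mathrm{miss}\le\delta$ and finite cost. Run it on the same $X$, with independent random bits, and let $\nu$ be its number of measurements. Take $\Gamma=1/\lambda$ for an ordinary competitor when $\lambda>0$, or $\Gamma=A^2$ for a pooled one.

The competitor finds at least $(1-\delta)Q$ hits in expectation. It makes no measurement with probability at most $\delta$, since that event is independent of $X$. Therefore
$$\mathbb E\nu\ge\tfrac12\max\{1,Q\}.\tag{5}$$

**Step 1: an ideal stopping time.** Run the assay order of Section 4.1 without rule (2). For each active cell, define
$$m_i=\mathbb P(\text{the competitor never assays }i\mid\mathcal F_s,\ X_i\ge t_i).$$
Let $G_s$ be the sum of the scores of the greedy steps before time $s$. Put
$$H=38\big(2\ln n+\theta^{-1}\ln(10/\delta)\big).$$
Let $\tau\le n$ be the first time $s$ at which one of the following holds:

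- (a) $L_s=0$;
- (b) $\sum_iw_im_i>0.9$, with $w_i\propto p_i^{1-\theta}$ on the active cells;
- (c) $L_s<n$ and $G_s>H$.

This stopping time depends on the competitor and is used only in the analysis.

**Step 2: little hit mass remains at $\tau$.** We show that
$$\mathbb EL_\tau\le1.4\,\delta'.\tag{6}$$

For (b), put $\pi_i=p_i/(QL_s)$, a probability vector on the active cells. Since $\sum_i\pi_i^{1-\theta}\ge1$, condition (b) and Hölder's inequality give
$$0.9<\sum_i\pi_i^{1-\theta}m_i\le\sum_i(\pi_im_i)^{1-\theta}\le n^\theta\Big(\sum_i\pi_im_i\Big)^{1-\theta}.$$
Thus $\sum_i\pi_im_i\ge0.81\,n^{-2\theta}$.

The quantity $QL_s\sum_i\pi_im_i$ is at most the conditional expected number of hits that the competitor misses. That conditional expectation is a martingale with mean at most $\delta Q$. By optional stopping,
$$\mathbb E[L_\tau;\text{(b)}]\le\delta'/0.81\le1.3\,\delta'.$$

For (c), consider the potential
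$$\Psi_s=\sum_{i\text{ active}}(p_i/Q)^{1-\theta},\qquad\Psi_0\le n^\theta .$$
At a forced step its conditional mean does not increase, by Jensen's inequality. At a greedy step, Lemma A.1 gives
$$\mathbb E[\Psi_{s+1}\mid\mathcal F_s]\le(1-\theta r_s/38)\Psi_s.$$
Removing cells from the active set only lowers the potential. Hence $\Psi_se^{\theta G_s/38}$ is a supermartingale.

When $L_s<n$, each active cell has $p_i/Q<n$, so $L_s\le n^\theta\Psi_s$. Consequently
$$\mathbb E[L_\tau;\text{(c)}]\le n^{2\theta}e^{-\theta H/38}=\delta/10 .$$
Case (a) contributes nothing, and (6) follows.

**Step 3: a small score forces the competitor to continue.** Fix $\eta=10^{-4}$. We claim that at every greedy step $s<\tau$,
$$\mathbb P(\nu>B\mid\mathcal F_s)\ge\frac1{15}\qquad\text{whenever }0\le B\le\frac{\eta^4}{\Gamma r_s}.\tag{7}$$

Given $\mathcal F_s$, the competitor is an adaptive procedure making linear measurements of $Z$. Let $W$ be the span of the directions it uses in its first $\lfloor B\rfloor$ measurements. For each active cell define
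$$E_i=\{\nu\le B\}\cap\{a_i^2\|P_Wu_i\|^2\le\eta\}.$$
On $E_i$ the competitor never assays $i$, because doing so would put $u_i$ in $W$. Lemma A.2 therefore gives
$$m_i\ge\mathbb P(E_i\mid\mathcal F_s)-3\sqrt\eta .$$

Lemma A.3 applies to every realization of $W$. Averaging with weights $w_i$, and using that (b) fails, we obtain
$$0.9\ge\sum_iw_im_i\ge\mathbb P(\nu\le B\mid\mathcal F_s)-3\eta-3\sqrt\eta .$$
Thus $\mathbb P(\nu\le B\mid\mathcal F_s)\le0.9303$, which proves (7).

**Step 4: the cost of $\tau$.** Each forced step finds a new hit with conditional probability above $1/2$. Their expected number is therefore at most $2Q$.

Since $\mathbb EL_s\le1$, the expected number of steps with $L_s\ge n$ is at most one.

Call the other steps before $\tau$ *ordinary*. They are greedy and, because (c) fails, satisfy $G_s\le H$. Their scores thus sum to at most $H+1$. Let $Y$ be the largest value of $1/r_s$ over ordinary steps, or zero if there are none. The number of ordinary steps is at most $(H+1)Y$.

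For $y>0$, apply (7) at the first ordinary step with $1/r_s>y$. This is a stopping time, so
$$\mathbb P(\nu>\eta^4y/\Gamma)\ge\tfrac1{15}\,\mathbb P(Y>y).$$
Integrating over $y$ gives $\mathbb EY\le15\eta^{-4}\Gamma\,\mathbb E\nu$. Together with (5) and $\Gamma\ge1$, this yields
$$\mathbb E\tau\le2Q+1+15\eta^{-4}(H+1)\Gamma\,\mathbb E\nu=O(H\Gamma\,\mathbb E\nu).\tag{8}$$

**Step 5: rule (2) is nearly as good as $\tau$.** The event $\{T>s\}$ says that the tagged cell is active at time $s$. For every nonnegative $\mathcal F_s$-measurable $F$, the definition of $\mathbb P^*$ gives
$$\mathbb E^*[F\,\mathbf 1\{T>s\}]=\mathbb E[F L_s].\tag{9}$$

Take $F=\mathbf 1\{\tau=s\}$, and then $F=\mathbf 1\{\tau>s\}/L_s$. Summing over $s$ gives, respectively,
$$\mathbb P^*(T>\tau)=\mathbb EL_\tau\le1.4\delta',\qquad \mathbb E^*[J;\,T\le\tau]\le\mathbb E\tau .$$

Suppose that $D$ satisfies (3). Then $\mathbb P^*(J\ge D,\ T\le\tau)\ge0.1\delta'$, so $D\le10\,\mathbb E\tau/\delta'$.

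Apply (9) once more, with $F$ equal to $1/L_s$ on the event (2) and zero elsewhere. Summing over $s$,
$$\mathrm{cost}\le\mathbb E^*\min\{J,D\}\le\mathbb E\tau+1.4\delta'D\le15\,\mathbb E\tau .$$

The miss rate is the $\mathbb P^*$-probability that $I$ is never assayed. If $J\le D$, HERON reaches time $T$, so $I$ is either assayed or retired. By optional stopping, the expected number of retired hits is at most $n\cdot\delta\bar q/10=\delta Q/10$. Hence
$$\mathrm{miss}\le1.7\delta'+\delta/10 .$$

Failure of (3) adds at most $\delta/10$ to each of the cost and the miss rate. The total miss rate is at most $2\delta'$. The cost bound follows from (8) and $A^2=O(\ln\frac1{\delta\bar q})$ by taking the infimum over competitors. ∎

### A.3 Proof of Theorem 2

**Lower bound.** Let $S$ be the random set assayed by a policy with $\mathrm{miss}\le\delta$. Put $\eta=\varepsilon^2/9$ and
$$E_c=\{(1+t)^2v_c(S)\le\eta\}.$$
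Condition $c$ is unassayed on $E_c$. Lemma A.2 gives
$$\mathbb P(E_c)\le\mathbb P(c\notin S\mid X_c\ge t)+\varepsilon.\tag{10}$$
With a common threshold, the miss rate is the average over $c$ of the conditional probabilities on the right. Summing (10) shows that the law of $S$ is feasible for the first covering problem in (4).

**Upper bound.** Put $\eta=8\ln(M/\varepsilon)/t^2$, and assume that $h(\eta,\delta)$ is finite. Draw $S$ from an optimal distribution and assay it. For each $c\notin S$ with $v:=v_c(S)>\eta$, compute $\mu_c=\mathbb E[X_c\mid X_S]$. Assay $c$ if $\mu_c\ge vt/2$.

Given $S$, we have $\mu_c\sim\mathcal N(0,v)$. This follow-up therefore occurs with probability at most $e^{-vt^2/8}\le\varepsilon/M$.

Given also $X_c=y\ge t$, we have $\mu_c\sim\mathcal N(vy,v(1-v))$. The follow-up is then omitted with probability at most $e^{-vt^2/8}\le\varepsilon$.

Conditions with $v_c(S)\le\eta$ contribute at most $\delta$ to the miss rate. This proves (4).

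**Limits.** For fixed $\Sigma$, the numbers $v_c(S)$ take finitely many values. So $h(\eta,\cdot)=h(0,\cdot)$ for all small $\eta$. The function $h(0,\cdot)$ is the value of a finite linear program that is feasible at zero, and is therefore continuous. For $0<\varepsilon<\delta$ and large $t$, (4) gives
$$h(0,\delta+\varepsilon)\le\kappa(\delta)\le h(0,\delta-\varepsilon)+\varepsilon .$$
Letting $\varepsilon\to0$ proves the first limit.

Finally, $v_c(S)=0$ exactly when $\Sigma_{cj}=0$ for all $j\in S$. Hence $h(0,0)=\gamma(\Sigma)$, and continuity gives the second limit. ∎

### A.4 Proof of Theorem 3

We use the following theorem of Raz & Safra (1997), in the form given by the standard reduction from set cover. For some $c_0>0$, it is NP-hard to approximate minimum dominating set on $M$-vertex graphs within $c_0\ln M$.

Given a graph with adjacency matrix $\mathbf A$ and domination number $\gamma$, set
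$$\Sigma=I+\mathbf A/(2M),\qquad t=M^2.$$
Then $\lambda\ge1/2$. A dominating set explains variance at least $1/(4M^2)$ in every condition. For large $M$, the upper bound in (4), with $\delta=0$ and $\varepsilon=M^{-3}$, gives $\kappa(M^{-3})\le\gamma+1$.

Simulate the assumed policy on a Gaussian profile, generated to the precision that the policy reads. Let $S$ be the set it assays. Letting $\varepsilon\to0$ in (10) shows that the expected number of vertices not dominated by $S$ is at most $M\cdot\mathrm{miss}\le1$.

Adding those vertices to $S$ gives a dominating set of expected size at most $c(\gamma+1)\ln M+1$. For large $M$ this is at most $3c\gamma\ln M$. Markov's inequality and repetition give a randomized $6c\ln M$ approximation. Take $c=c_0/6$. ∎

### A.5 Proof of Proposition 4

Let $m\to\infty$ and $t=\ln m$. Define $b$ by $\bar\Phi(b-1)=1/m$, and put $\rho=b/t\to0$. Take independent standard Gaussians $U$, $U_i$ and $\xi_{ij}$ for $i,j\le m$. The panel has $M=1+m+m^2$ conditions: $U$, the $U_i$, and the *leaves*
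$$X_{ij}=\rho U+\tfrac12U_i+\sqrt{3/4-\rho^2}\ \xi_{ij}.$$
Conditioned on $X_{ij}\ge t$, the law of $U$ is within $o(1)$ of $\mathcal N(b,1)$ in total variation. Under the same conditioning, $U_i\ge t/4$ with probability $1-o(1)$.

**Three stages.** Assay $U$. If $U\ge b-1$, assay every $U_i$. Then assay the leaves under each assayed $U_i$ that is at least $t/4$. The cost is at most $2+m^2\bar\Phi(t/4)=2+o(1)$. The miss rate is at most $\bar\Phi(1)+o(1)<1/4$.

**Two stages.** Consider a two-stage policy with $\mathrm{miss}\le3/4$. We may assume that its cost is at most $m/20$. Its first stage then touches, in expectation, at most a $1/20$ fraction of the groups $\{U_i,X_{i1},\dots,X_{im}\}$.

Let $E_{ij}$ be the event that the first stage leaves group $i$ untouched and the second stage assays leaf $ij$. Given $U$, this event is independent of $X_{ij}$. Put
$$\psi(u)=m^{-2}\sum_{i,j}\mathbb P(E_{ij}\mid U=u).$$

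The policy finds at least a quarter of the hits in expectation. Touched groups and non-leaves account for a share of at most $1/20+o(1)$. Hence, for large $m$, the function $\psi$ has mean at least $1/10$ under $\mathcal N(b,1)$.

Since $\bar\Phi(1.3)<1/10$, the Neyman–Pearson lemma gives
$$\mathbb E\psi(U)\ge\bar\Phi(b+1.3)=m^{-1-o(1)}.$$
The cost is therefore at least $m^2\,\mathbb E\psi(U)\ge m^{1-o(1)}=M^{1/2-o(1)}$. ∎

## B FURTHER DISCUSSION

### B.1 Limitations

- *Objective.* We optimize expected assay cost for hit recall. We do not prove optimality for EGRET's normalized repertoire score, and we do not solve its tree construction problem.
- *Model.* The Gaussian prior is known, and assays are exact and sequential. Running time in Theorem 1 is counted in real arithmetic, whereas Theorem 3 concerns ordinary randomized algorithms.
- *Scale.* The constant in Theorem 1 is very large and has not been optimized. When the dominating correlations have size $\rho$, our bounds reach the limit in Theorem 2 only once $t^2$ is of order $\rho^{-2}\ln(M/\varepsilon)$. Weak correlations thus require very rare hits, as do the instances in Theorem 3.

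### B.2 Future Work

Theorem 3 matches Theorem 1 when recall is nearly complete and the miss rate may grow by a polynomial factor. When the miss rate may grow only by a constant factor, our ratio for well-conditioned panels is $O(\ln M\ln\frac1\delta)$. We do not know whether this product is necessary. We also do not know how much is lost when $\Sigma$ must be learned from seed profiles.
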